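# Minimax rates and oracle variable selection for single-index models with polynomial interactions and clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squares and products of covariates are often added to a single-index model, and a selection procedure is then asked which of them matter. With all quadratic terms included, the index is unidentified whenever none of them is needed, so the usual root-$n$ theory fails there. We analyse the model without an identification condition. The setting is $n$ independent clusters of bounded size, sub-Gaussian errors, and a fixed number $q\ge2$ of covariates with density bounded above and below on a cube. The index is a polynomial of fixed degree at most $d$. The link has $\alpha\ge2$ bounded derivatives and need not be monotone, and the regression function is bounded away from the constants.

First, ratios of partial effects can be estimated at rate $n^{-1/2}$ uniformly over the model, wherever the denominator is bounded away from zero. Second, the index itself has no uniform parametric rate. For homoscedastic Gaussian errors and estimators of degree at most $d$, its minimax excess prediction risk has order $1/n$ when $d=1$, but exact order $(\sqrt{\log n}/n)^{4\alpha/(4\alpha+1)}$ for every $d\ge2$. Third, at each fixed regression function, the terms of the index of least degree can be selected consistently. A bandwidth-free estimating equation then has the oracle property, and is efficient under Gaussian errors if the working covariance is correct.

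**Keywords and phrases:** Generalized estimating equation; Minimax rate; Oracle property; Removable interaction; Single-index model; Weak identification.

**Short title:** Single-index models with interactions

## 1 Introduction

Regression for clustered data must handle both dependent responses and a mean function of several covariates. For cluster $i=1,\dots,n$ and visit $j=1,\dots,m_i$, let $Y_{ij}$ be the response and $X_{ij}\in D=[-1,1]^q$ the covariate vector, with $q\ge2$. We study the model
$$
Y_{ij}=f(X_{ij})+\varepsilon_{ij},\qquad f=g\circ P,\qquad P(x)=\sum_{1\le|\nu|\le d}\beta_\nu x^\nu ,\tag{1.1}
$$
where $g$ is unknown and $\|\beta\|=1$. The error vector $\varepsilon_i$ has covariance $\Sigma_i$, and $R_i$ denotes a working covariance. For $d=1$ this is the ordinary single-index model. For $d=2$ it adds all squares and pairwise products.

Root-$n$ estimation of an index goes back to Powell, Stock and Stoker (1989), Ichimura (1993) and Härdle, Hall and Ichimura (1993). For clustered data, Lai, Wang and Lian (2012) combined bias-corrected generalized estimating equations (GEE) with the smooth thresholding of Ueki (2009) to obtain an oracle property. Later longitudinal results include Ma, Liang and Tsai (2014) and Chen, Li, Liang and Wang (2015). This theory assumes an identified index with nonsingular information.

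That assumption fails where interaction selection most needs it. Suppose $d\ge2$ and $f$ depends only on a linear form $u$. Then $f$ is also a smooth function of $u+cu^2$ for every small $c$. The model selected in the data analysis of Lai, Wang and Lian (2012) is of this kind, as Section 5 shows.

Interactions that a change of scale can remove are a classical subject (Tukey, 1949; Cox, 1984). Kinney and Atwal (2014) described the resulting unidentified directions for general parametric indices. Kuskova, Zaytsev and Coppedge (2026) study a different ambiguity of interactions, caused by dependent inputs. Andrews and Cheng (2012) treat weak identification with finite-dimensional parameters. To our knowledge, the attainable rates in (1.1) have not been determined.

We work under conditions C1–C3 of the Appendix. They require bounded cluster sizes, a design density bounded above and below, sub-Gaussian errors, an $\alpha$-smooth link, and $f$ bounded away from the constants. The design density need not be smooth or known, and covariates within a cluster may be arbitrarily dependent. We prove three results.

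1. The relative effects $\partial_kf/\partial_lf$ are estimable at rate $n^{-1/2}$, uniformly over the model, where $|\partial_lf|$ is bounded below. Removability of all nonlinear terms can be tested at the same rate.
2. For $d\ge2$, homoscedastic Gaussian errors and a large enough smoothness ball, the minimax excess risk of an estimated index of degree at most $d$ has exact order $(\sqrt{\log n}/n)^{4\alpha/(4\alpha+1)}$. The lower bound uses only identified indices, so assuming identification does not restore the order $1/n$.
3. At every fixed $f$, the index of least degree can be selected and estimated with the oracle property.

Several tools come from earlier work.

- Moving a derivative off $f$ by integration by parts is the device of Powell, Stock and Stoker (1989).
- Jacobian equations were used to decompose polynomials by Chèze and Najib (2010). Bigoni, Marzouk, Prieur and Zahm (2022) and Nouy and Pasco (2025) align polynomial features with *observed* gradients.
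- Balancing weights, and the order of the penalty in Section 4, follow Kallus (2020) and Hirshberg and Wager (2021).
- Random-sign priors are from Ingster (1993).
- The form of the efficient score for clustered data is from Wang, Carroll and Lin (2005) and Huang, Zhang and Zhou (2007).

Section 2 gives the root-$n$ results, Section 3 the minimax rate and Section 4 the oracle property. Section 5 returns to the data example. Conditions and proofs are in the Appendix.

## 2 Link-free estimating equations

Let $\mathcal P_k$ be the space of polynomials of total degree at most $k$ with no constant term. Write $\|S\|$ for the Euclidean norm of the coefficients, and call $S\in\mathcal P_d$ a *unit polynomial* if $\|S\|=1$. Let $\mathcal F$ be the class of regression functions allowed by C2. The constants $c,C$ depend only on the constants $q,d,\alpha,K,L$ in the conditions, which we treat as known.

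Define
$$
\{S,F\}_{kl}=\partial_kS\,\partial_lF-\partial_lS\,\partial_kF,\qquad
\omega(S,P)=\max_{k,l}\sup_D|\{S,P\}_{kl}| .
$$
Thus $\omega(S,P)=0$ means that the two gradients are everywhere parallel. A classical theorem of algebra describes what $f$ identifies.

**Proposition 1.** *Under C2 there is a unit polynomial $Q$, determined by $f$ up to sign, such that a polynomial $S$ has $\omega(S,P)=0$ if and only if $S$ is a polynomial in $Q$. Every index of $f$ in $\mathcal P_d$ is a polynomial in $Q$. Moreover $f=G\circ Q$ with $G\in\mathcal G_{L'}$, where $L'$ depends only on $q,d,\alpha,L$.*

We call $Q$ the *generator* of $f$. It is the index of least degree, and all nonlinear terms are removable exactly when $\deg Q=1$. If $2\deg Q\le d$, the coefficients in (1.1) are unidentified, because $Q+cQ^2$ is also an index for small $c$.

Let $S$ be a polynomial, $F$ a Lipschitz function, and $\varphi$ a polynomial vanishing on the boundary of $D$. Integration by parts gives
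$$
\int_DF\,\{S,\varphi\}_{kl}\,dx=-\int_D\varphi\,\{S,F\}_{kl}\,dx .\tag{2.1}
$$
For each multi-index $\mu$, put $\varphi_\mu(x)=(\mu!)^{-1/2}x^\mu\prod_k(1-x_k^2)$. Define linear maps from $\mathcal P_d$ to square-summable sequences by
$$
B(x)S=\big(\{S,\varphi_\mu\}_{kl}(x)\big)_{\mu,\,k<l},\qquad M_F=\int_DF(x)B(x)\,dx .
$$
By (2.1), $M_fP=0$. This equation is linear in the coefficients of $P$ and does not require an estimate of the link.

We estimate $M_f$ from the first visit of each cluster. Let $\hat w\in[0,K]^n$ be the minimizer of least norm of the convex function
$$
w\mapsto\sup_{F\in\mathcal F}\Big\|\frac1n\sum_iw_iF(X_{i1})B(X_{i1})-M_F\Big\|_{\rm HS},
$$
where HS denotes the Hilbert–Schmidt norm. Set
$$
\hat M=\frac1n\sum_i\hat w_iY_{i1}B(X_{i1}).\tag{2.2}
$$
Lemma 2 shows that $E\|\hat M-M_f\|_{\rm HS}^2\le C_0/n$.

For $x\in D$, let $\hat S_{x,l}$ minimize $\|\hat MS\|^2+\|S\|^2/n$ over $S\in\mathcal P_d$ with $\partial_lS(x)=1$. Define
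$$
\hat r_{kl}(x)=\partial_k\hat S_{x,l}(x),\qquad
\mathcal C_\gamma=\Big\{S\in\mathcal P_d:\|S\|=1,\ \|\hat MS\|^2\le \frac{C_0}{n\gamma}\Big\}.
$$

**Theorem 1.** *Under C1–C3, the following hold for every $n$, every $f\in\mathcal F$ and every $\gamma\in(0,1)$.*

*(i) For $k\ne l$,*
$$
E\sup_{x:\ \partial_lf(x)\ne0}|\partial_lf(x)|^2\,\Big|\hat r_{kl}(x)-\frac{\partial_kf(x)}{\partial_lf(x)}\Big|\le\frac C{\sqrt n}.
$$

*(ii) With probability at least $1-\gamma$, the set $\mathcal C_\gamma$ contains every unit index of $f$, and each $S\in\mathcal C_\gamma$ satisfies $\omega(S,P)\le C(n\gamma)^{-1/2}$.*

*(iii) Reject the hypothesis $\deg Q=1$ when $\mathcal C_\gamma$ contains no linear form. This test has level $\gamma$. Its power is at least $1-\gamma$ whenever the $L^2(D)$ distance from $f$ to the set of all functions of one linear form exceeds $C(n\gamma)^{-1/2}$.*

**Remark 1.** The rate $n^{-1/2}$ cannot be improved. With Gaussian errors, $t=cn^{-1/2}$ and $c$ small, the function $x_1$ cannot be reliably distinguished from $x_1+tx_2$ or from $x_1+tx_1x_2$. The first alternative changes a relative effect by $t$. By Lemma 1, the second is at distance of order $t$ from the null hypothesis in (iii).

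## 3 The minimax rate for the index

An index is meant to replace the covariates in prediction. We therefore measure its quality by
$$
\mathcal L(S,f)=\inf_h\int_D\{f(x)-h(S(x))\}^2dx,
$$
where $h$ ranges over all measurable functions. Under C1 this is equivalent, up to constants, to the excess prediction risk $E\{f(X)-E[f(X)\mid S(X)]\}^2$. It does not depend on how $f$ is represented. For $d=1$, Lemma 1 shows that it is equivalent to the squared error in the direction $\beta$, up to sign.

Put
$$
\rho_n=\Big(\frac{\sqrt{\log n}}n\Big)^{4\alpha/(4\alpha+1)},\qquad\lambda=n\rho_n .
$$
Let $\mathcal I$ be the interval in C2. For a unit polynomial $S$, let $\Gamma_S$ be the Gram matrix of the reproducing kernel of the Sobolev space $W^{\alpha,2}(\mathcal I)$ at the points $S(X_{i1})$. Write $H_S=\Gamma_S(\Gamma_S+\lambda I)^{-1}$ and $y=(Y_{11},\dots,Y_{n1})^T$.

Fix an $n^{-1}$-net of the unit polynomials whose size is polynomial in $n$. Let $\hat P$ minimize over this net
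$$
T(S)=\frac{y^T(I-H_S)y}{\operatorname{tr}(I-H_S)}.\tag{3.1}
$$

**Theorem 2.** *Assume C1–C4.*

*(i) For all large $n$, $\sup_{f\in\mathcal F}E\,\mathcal L(\hat P,f)\le C\rho_n$.*

*(ii) Fix any design law and any conditionally Gaussian error law satisfying the conditions. Suppose $L\ge L_0(q,d,\alpha)$. Then, with the infimum over all estimators taking values in $\mathcal P_d$,*
$$
\inf_{\hat S}\ \sup_{f\in\mathcal F}E\,\mathcal L(\hat S,f)\asymp
\begin{cases}1/n,&d=1,\\ \rho_n,&d\ge2.\end{cases}
$$
*The same orders hold if the supremum is restricted to those $f$ whose unit index is unique up to sign.*

For twice differentiable links, the rate for $d\ge2$ is $n^{-8/9}(\log n)^{4/9}$. It lies strictly between the parametric rate $n^{-1}$ and the usual rate $n^{-4/5}$ for estimating the link.

**Remark 2.** Theorems 1 and 2 differ because a polynomial can have disconnected level sets. Theorem 1 recovers their tangent directions. A good index must also avoid joining components on which $f$ takes different values.

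In our lower bound, the strong part of the signal forces every good index of degree $d$ to fold the covariate space. It says little about the position of the fold. That position must be learned from a weak, oscillating part of the link, which is a nonparametric detection problem. The logarithm pays for the many possible positions. The restriction to degree $d$ is used in this argument, and we make no claim about estimators of higher degree.

## 4 Variable selection and the oracle property

Smooth thresholding needs a root-$n$ consistent initial estimator, and none exists for unidentified coefficients. We obtain one for the generator by selecting its degree first.

Let $t_n\to0$ with $\sqrt n\,t_n\to\infty$. Let $\hat k$ be the least $k$ for which some unit $S\in\mathcal P_k$ has $\|\hat MS\|\le t_n$, with $\hat k=d$ if there is none. Let $\tilde Q$ minimize $\|\hat MS\|$ over unit $S\in\mathcal P_{\hat k}$. Select the set $\hat{\mathcal A}$ of monomials whose coefficients in $\tilde Q$ exceed $t_n$ in absolute value. This last step is the selection rule implied by the weights of Ueki (2009).

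Write $\phi(x)$ for the vector of selected monomials. Split the clusters into two halves and proceed as follows.

1. On the first half, recompute $\hat M$. Let $\tilde\beta$ be a unit vector minimizing $\|\hat M(\beta^T\phi)\|$, with its sign aligned to $\tilde Q$. Let $\tilde G$ be a least squares fit over $\mathcal G_{L'}$ of $Y_{i1}$ on $\tilde\beta^T\phi(X_{i1})$. Let the columns of $\tilde J$ be an orthonormal basis of $\tilde\beta^\perp$.

2. On the second half, use all visits. Put $\tilde U_{ij}=\tilde\beta^T\phi(X_{ij})$, and let $\tilde Z$ have rows $\tilde G'(\tilde U_{ij})\phi(X_{ij})^T\tilde J$. Let $R=\operatorname{diag}(R_i)$, and let $\Gamma$ be the Gram matrix of the kernel of $W^{1,2}(\mathcal I)$ at the $\tilde U_{ij}$. Solve
$$
\tilde Z^T(R+\Gamma)^{-1}\{Y-\tilde G(\tilde U)-\tilde Z\hat\theta\}=0\tag{4.1}
$$
and form $\tilde\beta+\tilde J\hat\theta$.

3. Exchange the halves, average the two results and normalize to unit length. Call the result $\hat\beta$.

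In (4.1), bias correction consists of adding $\Gamma$ to the working covariance. There is no bandwidth.

To state the limit, let $\mathcal A_0$ be the set of monomials of $Q$ and write $Q=\beta_0^T\phi$ in these monomials. Let $J$ be an orthonormal basis of $\beta_0^\perp$. Put $U_{ij}=Q(X_{ij})$, and let $Z_i$ have rows $G'(U_{ij})\phi(X_{ij})^TJ$.

From each column $z_i$ of $Z_i$ subtract the vector $h^*(U_i)=(h^*(U_{ij}))_j$, where $h^*$ minimizes
$$
E\{z_i-h(U_i)\}^TR_i^{-1}\{z_i-h(U_i)\}.\tag{4.2}
$$
Call the resulting matrix $Z_i^0$, and define
$$
V=E\big(Z_i^{0T}R_i^{-1}Z_i^0\big),\qquad
\Omega=E\big(Z_i^{0T}R_i^{-1}\Sigma_iR_i^{-1}Z_i^0\big).
$$

**Theorem 3.** *Let the law of a cluster be fixed and satisfy C1–C3. Then:*

*(i) $\Pr(\hat k=\deg Q,\ \hat{\mathcal A}=\mathcal A_0)\to1$.*

*(ii) The matrix $V$ is nonsingular and, with the sign of $\hat\beta$ aligned to $\beta_0$,*
$$
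\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\ JV^{-1}\Omega V^{-1}J^T).
$$
*The same limit holds when $\mathcal A_0$ is known.*

*(iii) If $R_i=\Sigma_i$, the limiting covariance is $JV^{-1}J^T$. This is the semiparametric efficiency bound for Gaussian errors when $\mathcal A_0$ and $\Sigma_i$ are known.*

**Remark 3.** Nonsingularity is a conclusion here rather than an assumption. Theorem 3 gives excess risk $O_p(1/n)$ at every fixed $f$, and Theorem 2 shows that this cannot be uniform when $d\ge2$. The nonuniformity studied by Leeb and Pötscher (2008) is caused by consistent selection. Here it affects every estimator with values in $\mathcal P_d$.

## 5 The CD4 model

Lai, Wang and Lian (2012) modelled CD4 counts using smoking status $x_1\in\{0,1\}$, age $x_2$ and pre-infection CD4 level $x_3$. Their index contained
$$
x_1,\ x_2,\ x_3,\ x_2^2,\ x_3^2,\ x_1x_2,\ x_1x_3,\ x_2x_3,
$$
and their procedure selected $u=0.4531x_1-0.6744x_2+0.5829x_3$.

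Since $x_1^2=x_1$, the function $u^2$ lies in the span of these eight terms. For small $c\ne0$, the index $u+cu^2$ uses all eight and gives the same regression function after a change of link. Also $u^2-E(u^2\mid u)=0$, so the matrix $V$ in their condition C7 is singular at the selected model.

The meaningful form of their conclusion is therefore that the generator is linear. Theorems 1(iii) and 3 address that statement for continuous covariates. They do not cover the binary covariate in this example, and we have not reanalysed the data.

## Appendix

The integers $q\ge2$, $d\ge1$ and $\alpha\ge2$, and the constants $K$ and $L$, are fixed.

- **C1.** The clusters, including their sizes and working covariances, are independent and identically distributed, with $1\le m_i\le K$. Given $m_i$, each $X_{ij}$ has a density on $D$ with values in $[1/K,K]$.
- **C2.** Let $\mathcal I=[-b,b]$ with $b^2=\dim\mathcal P_d$, so that every unit polynomial maps $D$ into $\mathcal I$. Let $\mathcal G_L$ consist of the functions on $\mathcal I$ whose derivatives of orders $0,\dots,\alpha-1$ are bounded by $L$, the last being $L$-Lipschitz. Then $f=g\circ P$ with $g\in\mathcal G_L$ and $P$ a unit polynomial, and $\max_Df-\min_Df\ge1/L$.
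- **C3.** Given the covariates of cluster $i$ and $R_i$, the vector $\varepsilon_i$ has mean zero and covariance $\Sigma_i$, and $E\exp(\varepsilon_{ij}^2/K)\le2$. The eigenvalues of $R_i$ and $\Sigma_i$ lie in $[1/K,K]$.
- **C4.** $\operatorname{Var}(\varepsilon_{i1}\mid X_{i1})$ equals an unknown constant $\sigma^2$.

We use four standard results.

**(F1)** Two nonconstant real polynomials with everywhere parallel gradients are both polynomials in a third real polynomial. This is the Jacobian criterion combined with the polynomial form of Lüroth's theorem; see Schinzel (2000, Chapter 1) and Arzhantsev and Petravchuk (2007).

**(F2)** If $z$ has independent, centred, uniformly sub-Gaussian entries, then
$$
\Pr(|z^TNz-Ez^TNz|>t)\le2\exp\{-c\min(t^2/\|N\|_{\rm HS}^2,\ t/\|N\|)\}.
$$
This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F3)** The sup-norm entropy of $\mathcal G_L$ at radius $t$ is at most $Ct^{-1/\alpha}$. For a uniformly bounded class with such entropy, the supremum of the centred sample mean has second moment at most $C/n$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.1). A ball of radius $r$ in $W^{1,2}(\mathcal I)$ has sup-norm entropy at most $Cr/t$ (Birman and Solomjak, 1967).

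**(F4)** For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$, data processing gives
$$
\mathbb P(\mathcal E)\log\{1/\mathbb Q(\mathcal E)\}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .
$$

**Lemma 1.** *Under C2, for every $S\in\mathcal P_d$,*
$$
c\,\omega(S,P)\le\|M_fS\|\le C\|S\|\,\mathcal L(S,f)^{1/2}.
$$
*If $S$ is a unit linear form, then also $\mathcal L(S,f)^{1/2}\le C\omega(S,P)$.*

*Proof.* By (2.1), the entries of $M_fS$ are $-\int\varphi_\mu\,g'(P)\{S,P\}_{kl}$. For a polynomial $W$ of degree at most $2d-2$ with $\sup_D|W|=1$, consider
$$
\sum_\mu\Big(\int_D\varphi_\mu\,g'(P)\,W\Big)^2 .
$$
If this vanishes, then $g'(P)W=0$ by the Weierstrass theorem. Since $f$ is nonconstant, $g'(P)\ne0$ on an open set. This forces $W=0$, a contradiction.

The sum is continuous in $(g,P,W)$ when $g$ has the $C^1$ topology. The admissible triples form a compact set by the Arzelà–Ascoli theorem. Hence the sum is bounded below, which proves the first inequality.

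For smooth $h$, (2.1) gives $M_{h\circ S}S=0$. By density this holds whenever $h\circ S\in L^2(D)$. Thus $M_fS=M_{f-h\circ S}S$. The second inequality follows from the Cauchy–Schwarz inequality and $\sum_\mu\|\varphi_\mu\|_{C^1}^2<\infty$.

Finally, let $S$ be a unit linear form. Its level sets in $D$ are convex, and the derivative of $P$ in any unit direction along them is at most $C\omega(S,P)$. So $f$ varies by at most $C\omega(S,P)$ on each level set. $\square$

*Proof of Proposition 1.* We have $\{S,f\}_{kl}=g'(P)\{S,P\}_{kl}$, and $g'(P)\ne0$ on an open set. So the set $\mathcal N$ of polynomials with $\omega(S,P)=0$ depends only on $f$. Let $Q\in\mathcal N$ be a unit polynomial of least degree.

If $S\in\mathcal N$ is nonconstant, then $\nabla S$ and $\nabla Q$ are parallel. By (F1), $S$ and $Q$ are polynomials in some $H$, and then $H\in\mathcal N$. Minimality makes $Q$ an affine function of $H$, so $S$ is a polynomial in $Q$. The converse is clear, and uniqueness up to sign follows. By Lemma 1, every index of $f$ in $\mathcal P_d$ lies in $\mathcal N$.

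In particular $P=p(Q)$ with $\deg p\le d$. The polynomial $p$ is bounded by $b$ on $Q(D)$, an interval containing zero and of length at least $c$. Its coefficients are therefore bounded by $C$. Take $G=g\circ p$ on $Q(D)$ and extend it to $\mathcal I$ by Taylor polynomials. $\square$

**Lemma 2.** *Under C1–C3, $\Delta=\|\hat M-M_f\|_{\rm HS}$ satisfies $E\Delta^2\le C_0/n$.*

*Proof.* Let $\pi$ be the density of $X_{i1}$. The weights $w_i=1/\pi(X_{i1})$ are feasible. With these weights, each entry of
$$
n^{-1}\sum_iw_iF(X_{i1})B(X_{i1})-M_F
$$
is a centred sample mean of $F$ times a fixed function bounded by $C\|\varphi_\mu\|_{C^1}$.

Covering $g$ and $P$ separately shows that $\mathcal F$ has sup-norm entropy at most $Ct^{-1/\alpha}$. By (F3), the supremum over $F$ of the entry has second moment at most $C\|\varphi_\mu\|^2_{C^1}/n$. Summing over entries bounds the expected squared objective by $C/n$, and $\hat w$ does at least as well.

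The weights depend only on covariates. Hence the noise term $n^{-1}\sum_i\hat w_i\varepsilon_{i1}B(X_{i1})$ also has second moment at most $C/n$. $\square$

*Proof of Theorem 1.* Fix $x$ with $\partial_lf(x)\ne0$ and write $S=\hat S_{x,l}$. The polynomial $P/\partial_lP(x)$ is feasible and $M_fP=0$. Therefore
$$
\|\hat MS\|^2+\frac{\|S\|^2}n\le\frac{\Delta^2+1/n}{\{\partial_lP(x)\}^2}.
$$
Lemma 1 and the Cauchy–Schwarz inequality give
$$
c\,\omega(S,P)\le\|\hat MS\|+\Delta\|S\|\le\frac{1+n\Delta^2}{\sqrt n\,|\partial_lP(x)|}.
$$
The estimation error equals $\{S,P\}_{kl}(x)/\partial_lP(x)$, and $|\partial_lf|\le L|\partial_lP|$. Part (i) now follows from Lemma 2.

By Markov's inequality, $\Delta^2\le C_0/(n\gamma)$ with probability at least $1-\gamma$. On this event, each unit $S$ with $M_fS=0$ lies in $\mathcal C_\gamma$. Each $S\in\mathcal C_\gamma$ also has $\|M_fS\|^2\le4C_0/(n\gamma)$. Lemma 1 gives (ii), and its last assertion gives (iii). $\square$

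*Proof of Theorem 2(i).* Put $\delta=(\log n/n^2)^{1/(4\alpha+1)}$. Then
$$
\rho_n=\delta^{2\alpha},\qquad\lambda^2=\frac{\log n}\delta .\tag{A.1}
$$
In this part, $X_i$ and $\varepsilon_i$ refer to first visits, and $\mathbf f=(f(X_i))_i$.

*Step 1: the trace.* The values $S(X_i)$ are almost surely distinct. For $1\le r\le n$, split $\mathcal I$ into at most $2r$ intervals, each of length at most $2b/r$ and containing at most $2n/r$ of these values.

On each interval, replace $h\in W^{\alpha,2}$ by a Taylor polynomial of degree $\alpha-1$. The squared pointwise error is at most $Cr^{1-2\alpha}$ times the integral of $|h^{(\alpha)}|^2$ over that interval. So the map $h\mapsto(h(S(X_i)))_i$ is within $C\sqrt n\,r^{-\alpha}$ of a map of rank at most $2\alpha r$.

The $j$th eigenvalue of $\Gamma_S$ is therefore at most $Cnj^{-2\alpha}$, and
$$
\|H_S\|^2_{\rm HS}\le\operatorname{tr}H_S\le\sum_j\min\{1,C(j\delta)^{-2\alpha}\}\le C/\delta .\tag{A.2}
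$$

*Step 2: the criterion.* Put
$$
b_S=\mathbf f^T(I-H_S)\mathbf f=\min_h\Big[\sum_i\{f(X_i)-h(S(X_i))\}^2+\lambda\|h\|^2_{W^{\alpha,2}}\Big]
$$
and $\bar\sigma^2=\|\varepsilon\|^2/n$. Condition on the $X_i$ and use (F2), (A.1), (A.2) and sub-Gaussian tails. With probability at least $1-1/n$, for all $S$ in the net,
$$
|\varepsilon^TH_S\varepsilon-\sigma^2\operatorname{tr}H_S|\le C\lambda,\qquad
|\bar\sigma^2-\sigma^2|\operatorname{tr}H_S\le C\lambda,
$$
$$
2|\varepsilon^T(I-H_S)\mathbf f|\le b_S/2+C\log n .
$$
The last bound uses $\|(I-H_S)\mathbf f\|^2\le b_S$. Expanding the numerator of (3.1) gives
$$
b_S/2-C\lambda\le\{T(S)-\bar\sigma^2\}\operatorname{tr}(I-H_S)\le3b_S/2+C\lambda .
$$

The trace here lies in $[n/2,n]$ for large $n$. At the net point nearest to $P$, taking $h=g$ gives $b_S\le C\lambda$. Hence $b_{\hat P}\le C\lambda$. By Sobolev embedding, there is a $C$-Lipschitz function $h$ with
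$$
\sum_i\{f(X_i)-h(\hat P(X_i))\}^2\le C\lambda .\tag{A.3}
$$

*Step 3: the population loss.* Omit the last observation if $n$ is odd. Fix $S$ in the net, sort the values $s_i=S(X_i)$, and form disjoint consecutive pairs. Let $\Pi_S$ be the sum of $\{f(X_i)-f(X_{i'})\}^2$ over these pairs. Put $v(s)=\operatorname{Var}\{f(X)\mid S(X)=s\}$.

Given the $s_i$, the terms of $\Pi_S$ are independent and bounded, with total mean at least $\sum_iv(s_i)$. The $v(s_i)$ are themselves independent and bounded, each with mean at least $\mathcal L(S,f)/K$. Apply the multiplicative Chernoff bound twice and take a union bound. With probability at least $1-1/n$,
$$
n\mathcal L(S,f)\le C\Pi_S+C\log n\quad\text{for all $S$ in the net.}
$$

The gaps $|s_i-s_{i'}|$ sum to at most $2b$. So (A.3) and the Lipschitz bound give $\Pi_{\hat P}\le C\lambda+C$. Thus $\mathcal L(\hat P,f)\le C\rho_n$ with probability at least $1-2/n$. The loss is bounded, and (i) follows. $\square$

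*Proof of Theorem 2(ii).* Let $d=1$. Lemma 1 gives $\mathcal L(S,f)\asymp\omega(S,P)^2\asymp\min_\pm\|S\pm P\|^2$ for unit $S$. The unit minimizer of $\|\hat MS\|$ has $\|M_fS\|\le2\Delta$, so its risk is at most $C/n$. Testing $x_1$ against $x_1+cn^{-1/2}x_2$ gives the matching lower bound.

Now let $d\ge2$. Only the lower bound remains. Adding independent Gaussian noise turns covariance $K^{-1}I$ into $\Sigma_i$, so we may assume $\Sigma_i=K^{-1}I$ and allow randomized estimators. We may also assume that $\hat S$ is a unit polynomial.

*Step 1: the hypotheses.* Write $u=x_1+1/2\in[-1/2,3/2]$, and set
$$
\zeta=(n\delta)^{-1/2},\qquad\eta=c_0\delta^\alpha,
$$
where $c_0\le1$ is chosen below. Then $\zeta\to0$ and $\rho_n/\zeta^2=\sqrt{\delta\log n}\to0$. Let $a$ range over the multiples of $4\delta$ in $[0,\sqrt\delta]$, and define
$$
P_a=(u-a)^2+\zeta x_2^d .
$$

Fix a smooth function $F$ equal to $0$ on $(-\infty,3/4]$ and $1$ on $[1,\infty)$. Read $F(a+\sqrt t)$ as zero for $t\le1/2$. Fix also a nonzero smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$.

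For integers $k$ with $[k\delta,(k+1)\delta]\subset[1/100,1/8]$, put $\psi_{a,k}=\psi(P_a/\delta-k)$. For signs $\xi_k=\pm1$, define
$$
f_{a,\xi}=F\big(a+\sqrt{P_a}\big)+\eta\sum_k\xi_k\psi_{a,k}.
$$

The norm of $P_a-P_a(0)$ tends to $\sqrt2$. After normalizing the index, $f_{a,\xi}\in\mathcal F$ for large $L$ and $n$. The polynomials $\partial_1P_a$ and $\partial_2P_a$ are coprime, so $P_a$ is not a polynomial of degree at least two in another polynomial. The generator therefore has degree $d$, and the unit index is unique up to sign.

Give $(a,\xi)$ the uniform prior.

*Step 2: information bounds.* Let $f_0=F(\sqrt{P_0})$. The difference $F(a+\sqrt{P_a})-f_0$ vanishes for $u\le0.6$. For $u>0.6$,
$$
\frac{\partial}{\partial a}\big(a+\sqrt{P_a}\big)=1-\frac{u-a}{\sqrt{P_a}}=O(\zeta).
$$
So the difference is at most $C\zeta\sqrt\delta=Cn^{-1/2}$. For fixed $a$, the $\psi_{a,k}$ have disjoint supports in $\{|u|\le0.4\}$, each of volume at most $C\delta$.

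Let $\mathbb P_{a,\xi}$ and $\mathbb P_0$ be the laws of the data under $f_{a,\xi}$ and $f_0$. Then
$$
\mathrm{KL}(\mathbb P_{a,\xi}\|\mathbb P_0)\le C(1+n\eta^2)\le C\sqrt{\log n/\delta}.\tag{A.4}
$$

Let $\mathbb P_a$ be the average of $\mathbb P_{a,\xi}$ over $\xi$. Put $w_k=E\sum_j\psi_{a,k}(X_{1j})^2\le C\delta$, and let $\xi'$ be an independent copy of $\xi$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$
\begin{aligned}
1+\chi^2(\mathbb P_a\|\mathbb P_0)
&=E_{\xi,\xi'}\Big[E\exp\Big\{K\sum_j(f_{a,\xi}-f_0)(f_{a,\xi'}-f_0)(X_{1j})\Big\}\Big]^n\\
&\le E_{\xi,\xi'}\exp\Big\{C+Cn\eta^4+Kn\eta^2\sum_k\xi_k\xi_k'w_k\Big\}\\
&\le\exp(C+Cn^2\eta^4\delta).
\end{aligned}
$$
The last line uses $n\eta^4\to0$, $\cosh t\le e^{t^2/2}$ and $\sum_kw_k^2\le C\delta$. Hence
$$
\mathrm{KL}(\mathbb P_a\|\mathbb P_0)\le C+Cc_0^4\log n .\tag{A.5}
$$

*Step 3: every good index folds.* Suppose that a unit polynomial $S$ has $\mathcal L(S,f_{a,\xi})\le\rho_n$. By Lemma 1, $\omega(S,P_a)=o(\zeta)$. All estimates in this step are uniform in $S$, $a$ and $\xi$. We have
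$$
\{S,P_a\}_{12}=d\zeta x_2^{d-1}\partial_1S-2(u-a)\partial_2S,\qquad
\{S,P_a\}_{1k}=-2(u-a)\partial_kS\quad(k\ge3).
$$
Multiplication by $u-a$ is uniformly bounded below on polynomials of bounded degree. So $\partial_kS=O(\zeta)$ for every $k\ge2$. Thus $S=p(u)+O(\zeta)$, where $p(u)=S(x_1,0,\dots,0)$.

Since $S$ has total degree at most $d$, its coefficient of $x_2^d$ is a constant $s$. Set $x_3=\dots=x_q=0$ in $\{S,P_a\}_{12}$ and extract the coefficient of $x_2^{d-1}$. This gives
$$
d\zeta\,p'(u)-2ds\,(u-a)=o(\zeta).
$$
So $p'$ is within $o(1)$ of a multiple of $u$. Since $\|S\|=1$ and $S(0)=0$, it follows that $S=\pm S^*+o(1)$, where $S^*=(u^2-1/4)/\sqrt2$.

Let $\mathcal U$ be a small fixed neighbourhood of $\pm S^*$, and let $D_1=\{x\in D:1/5\le u\le3/10\}$. For $S\in\mathcal U$, the implicit function theorem gives an injective map $\tau:D_1\to D$ with the following properties:

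- $S\circ\tau=S$;
- $\tau$ changes only $u$, to a value $u'\in[-1/3,-1/6]$;
- its Jacobian has absolute value in $[1/2,2]$.

Every function of $S$ is invariant under $\tau$. Therefore
$$
\Lambda:=\int_{D_1}(f_{a,\xi}-f_{a,\xi}\circ\tau)^2\le C\,\mathcal L(S,f_{a,\xi}).\tag{A.6}
$$

*Step 4: one fold fits few values of $a$.* Fix $S\in\mathcal U$. The sets
$$
E_a=\{x\in D_1:|u+u'-2a|\le3\delta\}
$$
are disjoint as $a$ varies. On $D_1\setminus E_a$,
$$
|P_a(x)-P_a(\tau x)|=|u-u'|\,|u+u'-2a|>\delta .
$$
So no bump $\psi_{a,k}$ is nonzero at both $x$ and $\tau x$.

Changing variables from $u$ to $P_a$ gives $\int_{D_1}\sum_k\psi_{a,k}^2\ge c_1>0$ for large $n$. Say that $S$ *matches* $a$ if $E_a$ has volume at least $c_1/2$. By disjointness, $S$ matches at most $C$ values.

If $S$ does not match $a$, then $\Lambda=\xi^TN\xi$ for a positive semidefinite matrix $N$ with
$$
\operatorname{tr}N\ge c_1\eta^2/2,\qquad\|N\|\le C\eta^2\delta .
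$$
Since $\|N\|^2_{\rm HS}\le\|N\|\operatorname{tr}N$, (F2) gives
$$
\Pr\nolimits_\xi(\Lambda\le c_1\eta^2/4)\le2e^{-c/\delta}.\tag{A.7}
$$

*Step 5: conclusion.* Take $c_2$ small and $n$ large. By Step 3 and (A.6), the event $\{\mathcal L(\hat S,f_{a,\xi})\le c_2\eta^2\}$ lies in the union of
$$
\mathcal E_1=\{\hat S\in\mathcal U\text{ matches }a\},\qquad
\mathcal E_2=\{\hat S\in\mathcal U\text{ does not match }a,\ \Lambda\le c_1\eta^2/4\}.
$$

Let $\mathbb Q$ draw the data from $\mathbb P_0$, independently of $(a,\xi)$. Step 4 gives $\mathbb Q(\mathcal E_1)\le C\sqrt\delta$ and $\mathbb Q(\mathcal E_2)\le2e^{-c/\delta}$.

The event $\mathcal E_1$ does not involve $\xi$, so (F4) applies to it with (A.5). For $\mathcal E_2$, apply (F4) with (A.4). Under the true joint law,
$$
\Pr(\mathcal E_1)\le Cc_0^4+o(1),\qquad\Pr(\mathcal E_2)\le C\sqrt{\delta\log n}\to0 .
$$
Choose $c_0$ so that the sum is eventually at most $1/2$. The Bayes risk is then at least $c_2c_0^2\rho_n/2$. $\square$

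*Proof of Theorem 3.*

*Step 1: selection.* By Lemma 1 and Proposition 1, $M_f$ is injective on $\mathcal P_k$ for $k<\deg Q$. Its kernel on $\mathcal P_{\deg Q}$ is spanned by $Q$. Since $\Delta=O_p(n^{-1/2})$, we have $\hat k=\deg Q$ with probability tending to one, and $\tilde Q=\pm Q+O_p(n^{-1/2})$. This proves (i).

From now on we may replace $\hat{\mathcal A}$ by $\mathcal A_0$ and fix the sign. The same argument gives $\tilde\beta-\beta_0=O_p(n^{-1/2})$. The update does not depend on the choice of basis $\tilde J$, so we take $\tilde J\to J$ in probability.

The uniform law of large numbers shows that $\tilde G\circ Q\to G\circ Q$ in $L^2(D)$, in probability. Since $\mathcal G_{L'}$ is compact in $C^1$, it follows that $\tilde G'\to G'$ uniformly on $Q(D)$. So the entries of $\tilde Z-Z$ are uniformly $o_p(1)$.

*Step 2: nonsingularity.* Suppose $v^TVv=0$, and let $S=(Jv)^T\phi$. Then the Lipschitz function $F=G'(Q)S$ equals a function of $Q$ almost everywhere. As in Lemma 1, $M_FQ=0$.

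By (2.1), $G'(Q)\{Q,S\}_{kl}=0$ almost everywhere, so $\omega(S,Q)=0$. Since $\deg S\le\deg Q$, Proposition 1 makes $S$ a multiple of $Q$. But $Jv\perp\beta_0$, so $v=0$.

*Step 3: the corrected regressors converge.* Let the second half contain $n'$ clusters. Write $\langle y,y'\rangle_R=y^TR^{-1}y'/n'$. Write $\langle\cdot,\cdot\rangle_1$ and $\|\cdot\|_1$ for the inner product and norm of $W^{1,2}(\mathcal I)$.

Fix a column $z$ of $Z$, the corresponding column $\tilde z$ of $\tilde Z$, and $e=z-h^*(U)$. Let $\hat h$ minimize
$$
\|\tilde z-h(\tilde U)\|_R^2+\|h\|_1^2/n',
$$
and put $\hat e=\tilde z-\hat h(\tilde U)$. The normal equations are
$$
(R+\Gamma)^{-1}\tilde z=R^{-1}\hat e,\qquad
\langle\hat e,h(\tilde U)\rangle_R=\langle\hat h,h\rangle_1/n'\quad(h\in W^{1,2}).\tag{A.8}
$$
We claim that
$$
\|\hat e-e\|_R^2+\|\hat h\|_1^2/n'=o_p(1).\tag{A.9}
$$

Comparison with fixed smooth functions approaching $h^*$ in $L^2$ gives
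$$
\|\hat e\|_R^2+\|\hat h\|_1^2/n'\le\|e\|_R^2+o_p(1).
$$
Also $\langle e,h^*(U)\rangle_R=o_p(1)$, by the orthogonality in (4.2). So the left side of (A.9) is at most $2\langle e,\hat h(\tilde U)\rangle_R+o_p(1)$. It remains to show that this inner product is $o_p(1)$.

Comparison with $h=0$ gives $\sum_{ij}\hat h(\tilde U_{ij})^2\le Cn$ and $\|\hat h\|_1\le C\sqrt n$. Put $W_i=R_i^{-1}e_i$, which is square integrable. Clipping $\hat h$ to $[-A,A]$ does not increase its Sobolev norm. It changes the inner product by at most
$$
\frac C{\sqrt A}+C\Big(\frac1n\sum_{ij}W_{ij}^2\,1\{|W_{ij}|>\sqrt A\}\Big)^{1/2}.
$$
This tends to zero in probability as $n\to\infty$ and then $A\to\infty$.

For fixed $A$, the clipped functions lie in a bounded class with sup-norm entropy $O(\sqrt n/t)$, by (F3). Condition on the first half, truncate $W_i$ at a high level, and apply Hoeffding's inequality on a net. Uniformly over this class,
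$$
\langle e,h(\tilde U)\rangle_R=\int_Dw(x)\,h(\tilde\beta^T\phi(x))\,dx+o_p(1).
$$
Here $w\in L^1(D)$ is the density of the signed measure $E\sum_jW_{ij}1\{X_{ij}\in\cdot\}$. By (4.2), the integral is zero when $\tilde\beta=\beta_0$. It therefore suffices to show that $\int w\,h(S)$ is continuous at $S=Q$, uniformly over continuous $h$ with $|h|\le A$.

Approximate $w$ in $L^1$ by a smooth $w_0$ with compact support in $\{x\in\operatorname{int}D:\nabla Q(x)\ne0\}$. This is possible because that set has full measure. Let $H(t)=\int_0^th$. For $S$ near $Q$,
$$
\int_Dw_0\,h(S)=-\int_DH(S)\,\operatorname{div}\Big(\frac{w_0\nabla S}{|\nabla S|^2}\Big).
$$
Since $H$ is $A$-Lipschitz and $H(0)=0$, the right side has the required uniform continuity. This proves (A.9).

*Step 4: the limit.* Put $\theta_0=\tilde J^T\beta_0$. Then $\beta_0=\tilde\beta+\tilde J\theta_0+O_p(1/n)$. Taylor's formula and Step 1 give
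$$
Y-\tilde G(\tilde U)-\tilde Z\theta_0=\varepsilon+(G-\tilde G)(\tilde U)+r,\qquad\max_{ij}|r_{ij}|=o_p(n^{-1/2}).
$$
By (A.8) and (A.9),
$$
\langle\hat e,(G-\tilde G)(\tilde U)\rangle_R=\langle\hat h,G-\tilde G\rangle_1/n'=o_p(n^{-1/2}).
$$
Also $\langle\hat e,r\rangle_R=o_p(n^{-1/2})$.

Condition on the first half and on the covariates and working covariances of the second. Then $\langle\hat e-e,\varepsilon\rangle_R$ has mean zero and variance at most $C\|\hat e-e\|_R^2/n$, so it too is $o_p(n^{-1/2})$. Finally, (A.8) and (A.9) give $\tilde Z^T(R+\Gamma)^{-1}\tilde Z/n'\to V$ in probability.

Substituting in (4.1) yields
$$
\tilde\beta+\tilde J\hat\theta-\beta_0=JV^{-1}\frac1{n'}\sum_{i\in\text{second half}}Z_i^{0T}R_i^{-1}\varepsilon_i+o_p(n^{-1/2}).
$$
Average over the two halves. The leading term is orthogonal to $\beta_0$, so normalization changes the result by $o_p(n^{-1/2})$. The central limit theorem proves (ii).

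If $R_i=\Sigma_i$, then $\Omega=V$. In the Gaussian model the index score is $Z_i^T\Sigma_i^{-1}\varepsilon_i$, and the link scores are $h(U_i)^T\Sigma_i^{-1}\varepsilon_i$. Scores for the design are orthogonal to both. By (4.2), the efficient score is $Z_i^{0T}\Sigma_i^{-1}\varepsilon_i$, whose covariance is $V$. This proves (iii). $\square$
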